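# Sharing the Mapper in Dual Expectile-Quantile Regression Can Require Exponentially Many Fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual expectile-quantile regression learns expectiles of the return and converts them into quantiles with a learned mapper. Its convergence theorem uses one mapper per state-action pair. Its implementation shares a single mapper, which is argued to be valid when all returns lie in one location-scale family. We show that, even then, sharing can require a number of fractions $K$ that is exponential in the horizon $H=1/(1-\gamma)$.

Our example has one state and two actions, both with standard Gaussian return. We study the tabular update with exact regression, an even number of equally spaced fractions, and symmetric initialization and tie-breaking. Fix the weight $w>0$ of the terminating action in the mapper's loss. For large $H$, the learned variance of the other action is of order $\min\{1,(\log K)/H\}$. As $H\to\infty$, the error vanishes if and only if $\liminf(\log K)/H\ge w/2$, and we identify the limiting distribution below this threshold. Without sharing, $K\ge H^2$ suffices on the same example.

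## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return from finitely many statistics [Bellemare et al., 2023]. Expectiles are attractive statistics because they are fitted with a squared loss. They must, however, be converted into samples before each Bellman update, or the estimated distribution collapses [Rowland et al., 2019].

Jullien et al. [2025] learn this conversion. A *mapper*, trained by quantile regression, sends each quantile fraction to an expectile fraction. They prove that one application of the resulting operator approaches the Bellman operator as the number of fractions $K$ grows. In that result, every state-action pair has its own mapper. Their agent, IEQN, shares one mapper between all pairs. Their Appendix B justifies this when the returns differ only in location and scale, gives Gaussian returns as an example, and leaves open when sharing fails.

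It is natural to hope that, under this assumption, the convergence result extends to the iterated, shared update with a moderate $K$. *We show that no polynomial number of fractions suffices, even for two identical Gaussian returns, and we determine the exact exponential rate on our example.* A finite grid loses a little of the extreme tail at each update. A shared mapper carries this loss to the center of the distribution, where it becomes an error of scale.

All results concern the tabular update of Section 4.2 on the example of Section 4.1, with symmetric initialization and tie-breaking. We contribute the following:

- We prove that, for large $H$, the learned variance is of order $\min\{1,(\log K)/H\}$, although the true variance is $1$. The estimate thus collapses whenever $K$ is subexponential in $H$.
- We find the limiting distribution when $(\log K)/H$ converges. This gives a sharp threshold at $K=\exp(wH/2)$, where $w>0$ is the training weight of the terminating action.
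- We show that $K\ge H^2$ suffices without sharing, so that sharing alone causes the exponential cost.

## 2 Background

### 2.1 Distributional reinforcement learning

The return of a state-action pair under a policy is the discounted sum of its future rewards. The distributional Bellman operator replaces an estimate of its law by the law of $R+\gamma X$, where $R$ is the reward and $X$ is drawn from the estimate at the next pair. We write $H=1/(1-\gamma)$ and measure errors with the $1$-Wasserstein distance $W_1$.

### 2.2 Quantile and expectile regression

The *stop-loss function* of a random variable $Y$, or of its law, is $S_Y(y)=\mathbb E(Y-y)_+$. Let $Y$ be nondegenerate and symmetric about $0$, so that $S_Y(-y)=S_Y(y)+y$. For $\tau<1/2$, its $(1-\tau)$-expectile is the unique $e>0$ such that

$$S_Y(e)=\frac{\tau}{1-2\tau}\,e. \tag{1}$$

The quantile loss of a prediction $y$ at fraction $1-u$ is

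$$(1-u)\,\mathbb E(Y-y)_++u\,\mathbb E(y-Y)_+=S_Y(y)+uy. \tag{2}$$

### 2.3 Quantiles and expectiles in distributional RL

The dual update fits expectiles to the Bellman target, fits the mapper with the quantile loss, and uses the mapped expectiles as samples for the next target. We use the fractions $\tau_k=(2k-1)/(2K)$ of Jullien et al. [2025, Theorem 2]. That theorem rounds the ideal mapper down to this grid. We select the grid value by minimizing the quantile loss, as in their training step, which also defines the mapper when it is shared.

## 3 Related Work

### 3.1 Distributional reinforcement learning

The closest work is Jullien et al. [2025]. Their Theorem 2 and Corollary 3 concern one unshared update and give no rate. Our results do not contradict them, but limit how far they can be extended. Rowland et al. [2019] observed the collapse of expectile updates without imputation. In our example, collapse occurs although the imputation is retrained to optimality at every step.

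For quantile dynamic programming [Dabney et al., 2018], the error relative to the range of returns is $O(H/K)$ [Bellemare et al., 2023]. Bringas Miranda et al. [2026] prove a matching lower bound of order $\min\{1,H/K\}$, so that method needs a number of fractions linear in $H$. We know of no earlier exponential lower bound on the number of fractions for a quantile or expectile method.

### 3.2 Expectile regression

Expectiles are due to Newey and Powell [1987]. Yao and Tong [1996] showed that the map between quantile and expectile fractions does not depend on the covariate in location-scale models, which is the basis for sharing. Combining (1) and (2) gives the known relation between expectiles and expected shortfall [Taylor, 2008; Drapeau and Tadese, 2019]. We use it to describe the optimal shared mapper.

Our proofs touch the iterates with test functions, an idea taken from the theory of viscosity solutions [Barles and Souganidis, 1991]. The logarithmic effect of a small truncation resembles that of a cutoff on a travelling front [Brunet and Derrida, 1997]. We use no theorem from either work.

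## 4 Method

### 4.1 A toy Markov decision process

Let $G$ be a standard Gaussian variable and $\sigma=\sqrt{1-\gamma^2}$, so that $1/H\le\sigma^2\le2/H$. There is one nonterminal state, with two actions:

- **Stop** gives a reward distributed as $G$ and ends the episode.
- **Continue** gives a reward distributed as $\sigma G$ and returns to the state.

We evaluate the policy that always continues. Both actions have return $\mathcal N(0,1)$, so the location-scale assumption holds exactly.

### 4.2 Dual training with a shared mapper

Throughout, $K\ge6$ is even and $J=K/2$. For $k\le J$, let $s_k=\tau_k/(1-2\tau_k)$ and let $x_k$ be the $(1-\tau_k)$-expectile of $G$. We call $x_1>\dots>x_J$ the *grid points* and put $z=x_1$.

Let $\eta_n$ be the estimate for *continue* after $n$ updates. The initial law $\eta_0$ is any law that is symmetric about $0$ and has finite variance, such as $\delta_0$ or the true law. An update has four steps:

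1. Form the targets: $G$ for *stop*, and $Y=\gamma X+\sigma G$ for *continue*, with $X\sim\eta_n$ independent of $G$.
2. Compute their expectiles at the $K$ fractions. These are $\pm x_k$ and $\pm e_k$, where $e_k$ is the $(1-\tau_k)$-expectile of $Y$.
3. Map each quantile fraction to an expectile fraction that minimizes the total quantile loss, with weight $w$ on *stop* and $1-w$ on *continue*. Break ties arbitrarily above $1/2$, and mirror these choices below $1/2$.
4. Let $\eta_{n+1}$ be uniform on the $K$ mapped expectiles of $Y$.

For $0<w<1$, the mapper is shared and learned. For $w=1$, it is an oracle fitted to the true return. For $w=0$, *continue* has its own mapper.

At a fraction above $1/2$, a positive prediction has smaller loss than its negative. By (1) and (2), step 3 therefore maps $1-\tau_i$ to $1-\tau_{m(i)}$, where

$$m(i)\in\arg\min_{k\le J}\,(\tau_i+s_k)\,\bar e_k,\qquad \bar e_k=wx_k+(1-w)e_k. \tag{3}$$

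Step 4 then gives

$$\eta_{n+1}=\frac1K\sum_{i=1}^J\big(\delta_{e_{m(i)}}+\delta_{-e_{m(i)}}\big). \tag{4}$$

### 4.3 Convergence of the shared update

Our first lemma describes what the mapper controls: the averaged expectiles $\bar e$, up to a term that comes from the most extreme fraction. All proofs are in the appendix.

**Lemma 1.** *Let $w\in[0,1]$ and $e_1\ge\dots\ge e_J\ge0$, and let $m$ satisfy (3). Put $j(t)=m(\lceil Kt\rceil)$ and $V(u)=\min_k(u+s_k)\bar e_k$. For $u\in[0,1/2]$, $k\le J$ and $y\ge\bar e_k$,*

$$\text{(a)}\ \int_0^u\bar e_{j(t)}\,dt\ge V(u)-2s_1\bar e_1,\qquad \text{(b)}\ \int_0^{1/2}(\bar e_{j(t)}-y)_+\,dt\le(s_k-s_1)\,y.$$

Control of the average does not protect the individual actions.

**Theorem 2.** *For each $w\in(0,1]$ there are constants $C,H_0$ such that, for all $H\ge H_0$ and all even $K\ge6$, the iterates of Section 4.2 satisfy*

$$\frac1C\min\Big\{1,\frac{\log K}{H}\Big\}\le\liminf_n\operatorname{Var}\eta_n\le\limsup_n\operatorname{Var}\eta_n\le C\min\Big\{1,\frac{\log K}{H}\Big\}.$$

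To state the exact limit, define for $\xi,\lambda>0$ and $q\ge1$

$$F(\xi,\lambda,q)=\xi^2q(q-\lambda)-\log\frac{wq+1-w}{w/\lambda+1-w}. \tag{5}$$

Let $\lambda_c(\xi)\in(0,1]$ be the value of $\lambda$ at which $\min_{q\ge1}F=0$. For $\lambda_c(\xi)\le\lambda\le1$, let $Q(\xi,\lambda)$ be the smallest zero $q\ge1$ of $F$. For $0<\beta<w/2$, put $b=\sqrt{2\beta}$ and let $\lambda_*$ solve

$$\xi\lambda_*'(\xi)=\frac1{Q(\xi,\lambda_*(\xi))}-\lambda_*(\xi)\quad(0<\xi\le b),\qquad\lambda_*(b)=\lambda_c(b). \tag{6}$$

Appendix E shows that these objects are well defined. Set $\Sigma_w(\beta)=\lambda_*(0+)$ for $\beta<w/2$, and $\Sigma_w(\beta)=1$ for $\beta\ge w/2$.

**Theorem 3.** *Fix $w\in(0,1]$, and let $H\to\infty$ with $K$ even and $(\log K)/H\to\beta\in(0,\infty]$. Then the iterates of Section 4.2 satisfy*

$$\limsup_n W_1\big(\eta_n,\mathcal N(0,\Sigma_w(\beta)^2)\big)\longrightarrow0.$$

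*Moreover, $0<\Sigma_w(\beta)<1$ for $\beta<w/2$.*

**Corollary 4.** *Fix $w\in(0,1]$. Along any sequence with $H\to\infty$ and even $K\ge6$, the error $\limsup_nW_1(\eta_n,\mathcal N(0,1))$ tends to zero if and only if*

$$\liminf\,(1-\gamma)\log K\ge w/2.$$

For a sense of scale, the leading-order threshold $\exp(wH/2)$ is about $7\times10^{10}$ at $\gamma=0.99$ and $w=1/2$. The oracle mapper has the largest threshold. Without sharing, the exponential cost disappears.

**Proposition 5.** *For $w=0$, the iterates of Section 4.2 satisfy*

$$\limsup_n\,\|S_{\eta_n}-S_G\|_\infty\le\frac{\sqrt2\,H^{3/2}z}{K-1},$$

*where $z=O(\sqrt{\log K})$. In particular, $\limsup_nW_1(\eta_n,\mathcal N(0,1))\to0$ if $H\to\infty$ and $K\ge H^2$.*

Appendix G extends Theorems 2 and 3 to bounded rewards, obtained by clipping at a sufficiently high level.

### 4.4 Origin of the threshold

The following picture is heuristic and is not used in the proofs. Index the tail by $t$, where $\exp(-t)$ is the tail probability. The grid ends near $t=\log K$. An expectile depends on the tail beyond it, so each use of the shared mapper moves a small error of scale inward, by about $w$ units of $t$. The Bellman step moves it outward by about $2t/H$. The error created at the end of the grid therefore reaches the center when $2(\log K)/H<w$.

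## 5 Conclusion

A common location-scale family guarantees that a correct shared mapper exists. Our example shows that iterating with such a mapper can still require exponentially many fractions, with exact exponent $w/(2(1-\gamma))$, while polynomially many suffice without sharing. Any extension of the convergence theorem of Jullien et al. to the iterated, shared update on this grid must allow for this cost.

We have not analyzed neural networks with continuously sampled fractions, nor asymmetric initializations. We also do not know whether other Gaussian decision processes need more fractions than this one.

## References

- G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 1991.
- M. G. Bellemare, W. Dabney, and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
- J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
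- É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 1997.
- W. Dabney, M. Rowland, M. G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
- S. Drapeau and M. Tadese. Relative bound and asymptotic comparison of expectile with respect to expected shortfall. arXiv:1906.09729, 2019.
- S. Jullien, R. Deffayet, P. Groth, J.-M. Renders, and M. de Rijke. Distributional reinforcement learning with dual expectile-quantile regression. *UAI*, 2025. arXiv:2305.16877.
- W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.
- M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
- J. W. Taylor. Estimating value at risk and expected shortfall using expectiles. *Journal of Financial Econometrics*, 2008.
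- Q. Yao and H. Tong. Asymmetric least squares regression estimation: a nonparametric approach. *Journal of Nonparametric Statistics*, 1996.

# Appendix

- A. Proof of Lemma 1
- B. Gaussian estimates and limit points
- C. Comparison with affine functions
- D. Proof of Theorem 2
- E. Proof of Theorem 3 and Corollary 4
- F. Proof of Proposition 5
- G. Bounded rewards

Constants may depend on $w$ and on parameters fixed within a proof, but never on $H$ or $K$.

## A. Proof of Lemma 1

The function $V$ is concave and nondecreasing on $\mathbb R$, with $V(-s_1)=0$ and $V(s_1)\le2s_1\bar e_1$. By (3), $\bar e_{m(i)}$ is a supergradient of $V$ at $\tau_i$. Hence $t\mapsto\bar e_{j(t)}$ is nonincreasing. Since $|t-\tau_{\lceil Kt\rceil}|\le1/(2K)<s_1$, we have $V'(t+s_1)\le\bar e_{j(t)}\le V'(t-s_1)$ almost everywhere. Integrating gives

$$V(u+s_1)-V(s_1)\le\int_0^u\bar e_{j(t)}\,dt\le V(u-s_1)\le(u+s_k-s_1)\,y.$$

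The left inequality implies (a). For (b), take $u$ to be the length of the initial interval on which $\bar e_{j(t)}>y$. ∎

## B. Gaussian estimates and limit points

**The Gaussian tail.** Let $\varphi$ and $\bar\Phi$ be the density and tail function of $G$, and let $g(x)=S_G(x)=\varphi(x)-x\bar\Phi(x)$. The function $g$ is convex and decreasing. It is log-concave, being a convolution of log-concave functions. Put $\kappa=\bar\Phi/g=-(\log g)'$. For $x\ge0$,

$$g(x)\le\frac{\varphi(x)}{1+x^2},\qquad x\le\kappa(x)\le x+2. \tag{7}$$

The first bound is Mills' inequality $\bar\Phi\ge x\varphi/(1+x^2)$. The second follows from $\kappa(x)-x=2\int_x^\infty g/g(x)$, which lies in $[0,2/\kappa(x)]$ by log-concavity. Consequently $g(x+h)\le\exp(-xh)g(x)$ for $x,h\ge0$. Also, for fixed $t$ and $x\to\infty$,

$$g(x+t/x)\sim\exp(-t)\,g(x),\qquad\bar\Phi(x+t/x)\sim\exp(-t)\,x\,g(x). \tag{8}$$

**The grid.** By (1), $g(x_k)/x_k=s_k=\frac{2k-1}{2(K-2k+1)}$. This gives $s_{k+1}\le9s_k$ and $x_J<1/2<z\le K$. With (7), it gives $z^2\sim2\log K$ as $K\to\infty$.

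The function $\tau(x)=g(x)/(x+2g(x))$ satisfies $\tau(x_k)=\tau_k$ and $\tau(0)=1/2$. Furthermore,

$$-(\log\tau)'=\frac{\varphi}{g\,(x+2g)}\ge\frac{1+x^2}{1+x}\ge\frac12.$$

With the convention $x_{J+1}=0$, it follows that

$$x_k-x_{k+1}\le\frac2{K\tau_k}\le4. \tag{9}$$

**Interpolation.** We claim that the piecewise linear interpolant of $g(x)-s_1x$ on the grid is at most $g$. Fix $k<J$, and let $A=g(x_{k+1})$ and $B=g(x_k)$. Since $g(x_j)=\tau_j\mathbb E|G-x_j|$, we have $1\le A/B\le(2k+1)/(2k-1)$. On this cell, $g$ lies above the geometric interpolant of $A$ and $B$, by log-concavity. Its chord therefore exceeds it by at most $\frac18A\log^2(A/B)$. Using $\log^2t\le(t-1)^2/t$, this is at most

$$\frac{x_{k+1}}{4(2k-1)(K-2k-1)}\le\frac{x_{k+1}}{4(K-3)}\le s_1x_{k+1},$$

which proves the claim.

**Limit points.** Let $e^{(n)}$ be the expectile vector computed from $\eta_n$. Every atom of $\eta_{n+1}$ is at most $e_1^{(n)}$, so $e_1^{(n+1)}\le\gamma e_1^{(n)}+\sigma z$. Jensen's inequality gives $e_k^{(n)}\ge\sigma x_k$. Hence

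$$L_k=\liminf_ne_k^{(n)}\quad\text{and}\quad U_k=\limsup_ne_k^{(n)}$$

are positive, finite and nonincreasing in $k$.

A *limit pair* $(e,m)$ is a subsequential limit of the expectile vectors and their mappers. It satisfies (3) and $L\le e\le U$. Every limit point of $(\eta_n)$ is the law (4) of a limit pair. We write $\hat S$ for the stop-loss function of that law, so that $\hat S(y)=\int_0^{1/2}(e_{j(t)}-y)_+\,dt$ for $y\ge0$.

Let $y$ be $U_k$ or $L_k$. Choose a subsequence along which $e_k^{(n+1)}\to y$ and the pairs at time $n$ converge. By (1), the resulting limit pair satisfies

$$s_k\,y=\gamma\,\mathbb E\,\hat S\big((y-\sigma G)/\gamma\big). \tag{10}$$

## C. Comparison with affine functions

From here through Appendix E, $w>0$. For $\ell(x)=px+c$, put $\bar p=w+(1-w)p$ and $\bar\ell(x)=wx+(1-w)\ell(x)$. Expanding both sides shows that

$$\bar p\,\big(e_j-\ell(x)\big)=p\,\big(\bar e_j-\bar\ell(x)\big)+w\,\big(e_j-\ell(x_j)\big). \tag{11}$$

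This identity transfers Lemma 1 from the average to the action *continue*.

**Lemma 6.** *Let $0<p\le1$ and $c>0$, and suppose that $U_j\le px_j+c$ for all $j$. Put $\theta=(1-w)p/\bar p\le1-w$ and $\nu=\sigma/(\gamma p)$.*

*(a) For every limit pair, every grid point $x_*$ and every real $x\ge x_*$,*

$$\hat S(px+c)\le(p+\theta c/x_*)\,g(x). \tag{12}$$

*(b) For each $\epsilon\in(0,w/4]$ there is $C_\epsilon$ with the following property. Suppose that $\nu\le\epsilon/4$, that $c\ge C_\epsilon p\nu(\nu+1/K)$, and that $U_k=px+c$ at a grid point $x=x_k$. Then $d=c/(px)$ satisfies*

$$\log\frac{1+(1-\epsilon)d}{1+\theta d/(1-\epsilon)}+(1-\epsilon)\frac{x^2d}H\le\frac{(1+x)^2}H\,(p^{-2}-1). \tag{13}$$

*When $\epsilon=w/4$, this implies*

$$\min\{d,1\}\le\frac{8(1+x)^2}{wH}\,(p^{-2}-1). \tag{14}$$

*Proof.* (a) The last term of (11) is nonpositive, and $\bar\ell(x_k)\ge\bar e_k$. Lemma 1(b) thus gives

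$$\hat S(\ell(x_k))\le\frac p{\bar p}(s_k-s_1)\bar\ell(x_k)=\big(g(x_k)-s_1x_k\big)\big(p+\theta c/x_k\big).$$

Convexity of $\hat S$ and the interpolation claim give (12) on $[x_*,z]$. For $x\ge z$, its left side is zero.

(b) We first find a grid point $x_*\in[(1-\epsilon)x,x]$ such that

$$\nu\,g\big((x-x_*)/\nu\big)\le\epsilon\,C_\epsilon\,\nu(\nu+1/K)\,g(x)/x. \tag{15}$$

If $\epsilon x/2\ge2/(K\tau_k)$, then (9) provides $x_*\in[(1-\epsilon)x,(1-\epsilon/2)x]$. Put $t=\epsilon x/(2\nu)\ge2x$. Then $tg(t)\le t\exp(-t^2/4)g(t/2)\le g(x)$, so the left side of (15) is at most $2\nu^2g(x)/(\epsilon x)$.

Otherwise $x<4/(\epsilon K\tau_k)\le8/\epsilon$. Then $\tau_k$ and $g(x)$ are bounded below in terms of $\epsilon$, and so $x=O(1/K)$. The choice $x_*=x$ satisfies (15) for large enough $C_\epsilon$.

Since $\hat S$ is $1$-Lipschitz, part (a) gives, for all real $x'$,

$$\hat S(px'+c)\le(p+\theta c/x_*)\,g(x')+p\,(x_*-x')_+.$$

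Apply (10) with $y=px+c$. We have $(y-\sigma G)/\gamma=pW+c$, where $W=x(1+d/H)/\gamma-\nu G$. As $\mathbb EW\ge x$, inequality (15) bounds $\mathbb E(x_*-W)_+$ by $\epsilon d\,g(x)$. Dividing (10) by $pg(x)$ yields

$$1+(1-\epsilon)d\le\Big(1+\frac{\theta d}{1-\epsilon}\Big)\frac{\gamma\,\mathbb Eg(W)}{g(x)}.$$

Let $\rho=\gamma\sqrt{1+\nu^2}=\sqrt{1+\sigma^2(p^{-2}-1)}$. Adding independent Gaussians gives $\gamma\,\mathbb Eg(W)=\rho\,g\big(x(1+d/H)/\rho\big)$. By log-concavity,

$$\log\frac{\gamma\,\mathbb Eg(W)}{g(x)}\le\log\rho+x\kappa(x)\Big(1-\frac1\rho\Big)-\frac{x\kappa(x)\,d}{\rho H}.$$

Now $0\le1-1/\rho\le\log\rho\le(p^{-2}-1)/H$ and $1/\rho\ge1-\epsilon$. Together with (7), these give (13).

For $\epsilon=w/4$, we have $1-\epsilon-\theta/(1-\epsilon)\ge w-3\epsilon=w/4$. The logarithm in (13) is then at least $\frac w4\frac d{1+d}$, which gives (14). ∎

If $p$ is bounded away from zero and $c\ge H^{-1/4}$, the conditions on $\nu$ and $c$ hold for large $H$. For $p=1$, inequality (14) is impossible. Taking $c=\max_j(U_j-x_j)$, we conclude that for $H\ge H_0$,

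$$U_j\le x_j+H^{-1/4}\quad\text{for all }j. \tag{16}$$

We assume $H\ge H_0\ge2$ through Appendix E.

**Lemma 7.** *Let $r\in[1/2,z]$, and let $(e,m)$ be a limit pair.*

*(a) Let $\ell(x)=px+c$ with $0\le p\le1$. Let $\Lambda\in(0,1]$ and $x\in\mathbb R$ satisfy $u:=\Lambda\bar\Phi(x)/\bar p\le1/2$. Suppose that every index $j$ attaining the minimum in $V(u')$, for some $u'\in[0,u+\tau_1]$, satisfies*

$$e_j\ge\ell(x')\quad\text{and}\quad\bar\ell(x')\ge\Lambda x',\qquad\text{where }x'=\min\{x_j,r\}.$$

*Then, for every real $y$,*

$$\hat S(y)\ge u\,(\ell(x)-y)+\frac p{\bar p}\big(\Lambda g(x)-34g(r)\big). \tag{17}$$

*(b) Suppose that $0<A\le1$ and $L_j\ge A\min\{x_j,r\}$ for all $j$. Then, for every real $x$,*

$$\hat S(Ax)\ge Ag(x)-34Ag(r)/w. \tag{18}$$

*If also $L_k=Ax_k$ for some $k$, then*

$$\sqrt{1+\sigma^2(A^{-2}-1)}-1\le\frac{34\,g(r)}{w\,\varphi(x_k)}. \tag{19}$$

*Proof.* (a) Let $j$ attain $V(u)$. Considering $x_j\le r$ and $x_j>r$ separately gives $V(u)\ge u\bar\ell(x')+\Lambda g(x')-g(r)$. The convex function $u\bar\ell+\Lambda g$ is minimized at $x$. By (16), $s_1\bar e_1\le3s_1z=3g(z)\le3g(r)$. Lemma 1(a) therefore gives

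$$\int_0^u\big(\bar e_{j(t)}-\bar\ell(x)\big)\,dt\ge\Lambda g(x)-7g(r).$$

For $t\le u$, the hypothesis applies to $j(t)$, so $e_{j(t)}-\ell(x_{j(t)})\ge-p\,(x_{j(t)}-r)_+$. Let $x_l$ be the largest grid point not exceeding $r$. Then $s_l\le9g(r)/r$ and $\bar e_l\le3r$. Monotonicity of $e$ and Lemma 1(b) give

$$w\int_0^u(x_{j(t)}-r)_+\,dt\le\int_0^{1/2}(\bar e_{j(t)}-\bar e_l)_+\,dt\le27g(r).$$

Integrate (11) over $t\in(0,u]$, and use $\hat S(y)\ge\int_0^u(e_{j(t)}-y)\,dt$. This proves (17).

(b) For $x\ge0$, apply (a) with $\ell(x)=Ax$, $\Lambda=\bar p$ and $y=Ax$. Symmetry extends (18) to $x<0$.

Put $A'=\sqrt{\gamma^2A^2+\sigma^2}$. Inserting (18) in (10), with $y=Ax_k$, gives

$$Ag(x_k)\ge\mathbb E(A'G-Ax_k)_+-34Ag(r)/w.$$

The expectation is at least $\mathbb E[(A'G-Ax_k)\mathbf 1_{G>x_k}]=Ag(x_k)+(A'-A)\varphi(x_k)$. This proves (19). ∎

## D. Proof of Theorem 2

**Upper bound.** Let $B$ be a large constant and $\lambda=\min\{1,Bz/\sqrt H\}$. We claim that $U_j\le\lambda(x_j+1)$ for all $j$. If $\lambda=1$, this follows from (16). Otherwise consider the concave function

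$$f(x)=\lambda\Big(x+\frac{1-x^3}{6z^2}\Big)\le\lambda(x+1),\qquad0\le x\le z.$$

Suppose that $a=\max_j(U_j-f(x_j))$ is nonnegative and is attained at the grid point $x$. The tangent to $f+a$ at $x$ bounds $U$ from above. It has slope $p\in[\lambda/2,\lambda]$ and intercept $c\ge\lambda(1+2x^3)/(6z^2)$. Thus $\nu\le6/(Bz)$ and $c/p\ge1/(6z^2)$. Since $1/2<z\le K$, Lemma 6(b) applies with $\epsilon=w/4$ once $B$ is large.

The inequality $2(1+2x^3)\ge x(1+x)^2$ gives $d\ge(1+x)^2/(12z^2)$, and this lower bound is at most $1$. Then (14) gives $B^2\le384/w$, which is false for large $B$. This proves the claim.

By (9), there is a grid point $x_*\in[1/2,9/2]$. Inequality (12) gives $\hat S(\lambda(x+1))\le3\lambda g(x)$ for $x\ge9/2$. With $y_*=11\lambda/2$, every limit law of $(\eta_n)$ has variance at most

$$2y_*^2+8\int_{y_*}^\infty\hat S(y)\,dy\le C\lambda^2.$$

**Lower bound.** Let $A=\min\{1,\min_jL_j/x_j\}$, and use Lemma 7(b) with $r=z$. If $A<1$, the right side of (19) is at most $34/(w(1+z^2))$, by (7). Hence $A^{-2}\le1+CH/z^2$, and this also holds when $A=1$.

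For $K$ larger than a constant, (18) gives $\hat S(0)\ge Ag(0)/2$. The mean absolute value of a limit law is $2\hat S(0)$, so its variance is at least $A^2g(0)^2$. For the finitely many remaining $K$, every atom has modulus at least $Ax_J\ge A/C$.

Since $z^2$ is comparable to $\log K$, both bounds follow. ∎

## E. Proof of Theorem 3 and Corollary 4

### E.1 The limiting profile

The function $F$ is strictly convex in $q$, tends to infinity with $q$, and is strictly decreasing in $\lambda$. For $\lambda<1$, it is strictly increasing in $\xi$. We have $F(\xi,1,1)=0$ and $\partial_qF(\xi,1,1)=\xi^2-w$, while $\min_qF\to\infty$ as $\lambda\to0$. Hence $\lambda_c$ is well defined, continuous and nondecreasing, and it equals $1$ exactly when $\xi^2\ge w$.

Suppose $\beta<w/2$. On $(0,b]\times[\lambda_c(b),1]$, the root $Q$ is continuous, nondecreasing in $\xi$ and nonincreasing in $\lambda$. We have $Q(\xi,1)=1$. For $\lambda<1$ we have $Q>1/\lambda$, because $F>0$ for $1\le q\le1/\lambda$.

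Peano's theorem thus gives a nonincreasing solution of (6) with values in $[\lambda_c(b),1]$. In the variable $\log(b/\xi)$, the vector field $\lambda-1/Q$ is one-sided Lipschitz, so the solution is unique.

Near $(\lambda,q)=(1,1)$, we have $\partial_qF\le-(w-b^2)/2$ for all $\xi\le b$. Also $F(\xi,\lambda,1/\lambda)=\xi^2(\lambda^{-2}-1)$. For $\lambda$ near $1$, it follows that $Q-1/\lambda\le C\xi^2(1-\lambda)$. Hence $|\lambda_*'|\le C\xi(1-\lambda_*)$ wherever $\lambda_*$ is near $1$. Gronwall's inequality gives $\Sigma:=\Sigma_w(\beta)<1$, and $\Sigma\ge\lambda_c(b)>0$.

Put $v(\xi)=\xi\lambda_*(\xi)$. Then $v'(\xi)=1/Q(\xi,\lambda_*(\xi))$ is nonincreasing, at most $1$, and bounded away from zero. So $v$ is concave and $v(\xi)\le\Sigma\xi$. For $\xi<b$, we have $\min_qF(\xi,\lambda_*(\xi),q)<0$, so the root $Q$ is simple and $v$ is smooth on $(0,b)$. By construction,

$$F\big(\xi,\lambda_*(\xi),1/v'(\xi)\big)=0\quad(0<\xi\le b),\qquad v(b)=b\lambda_c(b). \tag{20}$$

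If $\beta\ge w/2$, put $b=\sqrt w$, $\lambda_*\equiv1$, $\Sigma=1$ and $v(\xi)=\xi$. Then (20) still holds. In both cases $\liminf z/\sqrt H\ge b$, and $z/\sqrt H\to b$ when $\beta<w/2$.

### E.2 Upper bound in the tail

Let $\beta<w/2$, and extend $v$ along its tangent beyond $b$. We show that

$$a:=\max_j\big(U_j/\sqrt H-v(x_j/\sqrt H)\big)\le o(1). \tag{21}$$

By (16), $a$ is bounded. Suppose that $a\to a_\infty>0$ along a subsequence, with the maximum attained at $x$ and $x/\sqrt H\to\xi\in[0,b]$. The tangent at $x$ to $\sqrt H\,(v(\cdot/\sqrt H)+a)$ bounds $U$ from above. Its slope is bounded away from zero and its intercept is at least $a\sqrt H$. For each fixed $\epsilon$, Lemma 6(b) therefore applies when $H$ is large.

If $\xi=0$, then $d\to\infty$ while the right side of (14) tends to zero, a contradiction.

If $\xi>0$, put $q=1/v'(\xi)$ and $\lambda=\lambda_*(\xi)+a_\infty/\xi$. Then

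$$d\to\lambda q-1,\qquad\frac{1+d}{1+\theta d}\to\frac{wq+1-w}{w/\lambda+1-w}.$$

Letting $H\to\infty$ and then $\epsilon\to0$ in (13) gives $F(\xi,\lambda,q)\ge0$. Since $\lambda>\lambda_*(\xi)$, this contradicts (20).

### E.3 Upper bound in the center

We show that for each $\delta>0$ and all large $H$,

$$U_j\le\min\{1,\Sigma+\delta\}\,x_j+H^{-1/4}\quad\text{for all }j. \tag{22}$$

By (16), we may assume $\Sigma+\delta<1$. Let $M=50/(w\Sigma^2)$ and consider the concave function

$$f(x)=H^{-1/4}+\int_0^x\big[\Sigma+(\delta-Mt^2/H)_+\big]\,dt.$$

Suppose that $a=\max_j(U_j-f(x_j))$ is nonnegative and is attained at $x$. If $Mx^2/H\ge\delta$, then $f(x)\ge\Sigma x+\frac23\delta\sqrt{\delta H/M}$. This contradicts (21) for large $H$.

Otherwise, the tangent to $f+a$ at $x$ has slope in $[\Sigma,1]$ and intercept at least $H^{-1/4}+\frac23Mx^3/H$. Treating $x\le1$ and $x>1$ separately, we obtain $\min\{d,1\}\ge M(1+x)^2/(6H)$ for large $H$. Then (14) gives $M\le48/(w\Sigma^2)$, a contradiction. This proves (22).

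### E.4 Lower bound in the tail

We show that, uniformly over grid points $x_j\le b\sqrt H/2$,

$$L_j\ge\sqrt H\,\big(v(x_j/\sqrt H)-o(1)\big). \tag{23}$$

**The test function.** Fix $a_0>0$. By (20), we can choose $\delta\in(0,b/4)$ such that $v(\xi)-a_0<\xi\lambda_c(\xi)$ on $[b-2\delta,b]$. Let $\chi$ equal $1$ on $[0,b-2\delta]$, equal $0$ on $[b-\delta,\infty)$, and be affine in between. Define $\psi$ by $\psi(0)=0$ and $\psi'=\chi v'$. It is concave and nondecreasing, and its derivative is locally Lipschitz on $(0,\infty)$. Put

$$a=\max_j\big(\psi(x_j/\sqrt H)-L_j/\sqrt H\big),\qquad f(\cdot)=\sqrt H\,\big(\psi(\cdot/\sqrt H)-a\big).$$

It suffices to rule out $a\to a_\infty\ge a_0$ along a subsequence.

Let $x=x_k$ be the smallest maximizing grid point. Then $L_j\ge f(x_j)$ for all $j$, with equality at $k$. Monotonicity of $L$ and (9) give $x\le(b-\delta)\sqrt H+4$. Pass to a subsequence with $x/\sqrt H\to\xi$. Since $f(x)\ge0$, we have $0<\xi\le b-\delta$.

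Let $\omega=H^{-1/4}$ and $r=x+\omega$, so that $r\le z$ for large $H$. Let $\ell$ be the chord of $f$ over $[x-\omega,r]$, and let $\Lambda$ be the minimum of $\bar\ell(x')/x'$ on that interval. There $\ell(x')\le f(x')\le x'$, so $\Lambda\le1$. Moreover, $f(x)-\ell(x)=O(1/H)$. Define

$$p_0=\psi'(\xi),\qquad\lambda=\frac{\psi(\xi)-a_\infty}{\xi},\qquad\bar p_0=w+(1-w)p_0,\qquad\bar\lambda=w+(1-w)\lambda.$$

The slope of $\ell$ tends to $p_0$, while $f(x)/x\to\lambda$ and $\Lambda\to\bar\lambda\ge w$.

**Applying Lemma 7.** Take the limit pair that satisfies (10) with $y=L_k$. Fix $t\in\mathbb R$. We apply Lemma 7(a) at the point $x+t/x$, where (8) gives

$$u\sim(\bar\lambda/\bar p_0)\exp(-t)\,x\,g(x).$$

To check its hypothesis, let $j$ attain $V(u')$ with $0\le u'\le u+\tau_1$. Since $\tau_1\le s_k=g(x)/x$,

$$w\,g(x_j)\le s_j\bar e_j\le(u'+s_k)\,\bar e_k=O(H\,g(x)).$$

On the other hand, $g(x-\omega)\ge\exp((x-\omega)\omega)\,g(x)$, and this factor grows faster than any power of $H$. Thus $x_j>x-\omega$ for large $H$. The point $x'=\min\{x_j,r\}$ therefore lies in the chord's interval, and $e_j\ge f(x')\ge\ell(x')$, as required.

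For each value of $G$, put $y_G=(f(x)-\sigma G)/\gamma$. Then $x\,(y_G-\ell(x))\to\zeta:=\lambda\xi^2-\sqrt2\,\xi G$. Since $g(r)/g(x)\to0$, inequalities (17) and (8) give, for every $t$,

$$\liminf\frac{\hat S(y_G)}{g(x)}\ge\frac{\bar\lambda}{\bar p_0}\exp(-t)\,\big(p_0(1+t)-\zeta\big).$$

Divide (10) by $g(x)$ and apply Fatou's lemma:

$$\lambda\ge\frac{\bar\lambda}{\bar p_0}\,\mathbb E\sup_t\Big[\exp(-t)\,\big(p_0(1+t)-\zeta\big)\Big].$$

**The contradiction.** If $p_0=0$, the supremum is infinite on the event $\zeta<0$, which has positive probability. So $p_0>0$. Put $q=1/p_0$ and choose $t=q\zeta$. This gives

$$\lambda\ge\frac{p_0\bar\lambda}{\bar p_0}\exp\big(\xi^2q(q-\lambda)\big).$$

Hence $\lambda>0$ and $F(\xi,\lambda,q)\le0$.

If $\xi\le b-2\delta$, then $q=1/v'(\xi)$ and $\lambda<\lambda_*(\xi)$, so $F>0$ by (20). If $\xi>b-2\delta$, then $\lambda<\lambda_c(\xi)$, so again $F>0$. This proves (23).

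### E.5 Lower bound in the center

Fix $\lambda_0\in(0,\Sigma)$, and choose $\xi_1\in(0,b/2)$ with $\lambda_*(\xi_1)>\lambda_0$. Put $r=\xi_1\sqrt H$ and $A=\min_jL_j/\min\{x_j,r\}$. By (23), (9) and monotonicity of $L$, every ratio with $x_j\ge r/2$ exceeds $\lambda_0$ for large $H$.

If $A\le\lambda_0$, the minimum is therefore attained at some $x_k<r/2$. The left side of (19) is then at least a positive constant times $1/H$, while the right side is at most $(34/w)\exp(-3\xi_1^2H/8)$. This is impossible for large $H$. Thus

$$L_j\ge\lambda_0\min\{x_j,r\}\quad\text{for all }j. \tag{24}$$

### E.6 End of the proofs

For each $(H,K)$, choose any limit pair, and fix $y>0$. Since $K\to\infty$, (9) provides grid points $x_*\to y/2$. Apply (12) with (22), and (18) with (24). Letting $\delta\to0$ and $\lambda_0\to\Sigma$ gives

$$\hat S(y)\to\Sigma\,g(y/\Sigma)=S_{\Sigma G}(y).$$

Symmetry and the Lipschitz property extend this to all real $y$. Pointwise convergence of these convex functions implies convergence of their derivatives, and hence weak convergence of the laws. The value at $y=0$ gives convergence of the first absolute moments. Together these imply convergence in $W_1$, which proves Theorem 3. ∎

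For Corollary 4, pass to any subsequence along which $(\log K)/H\to\beta\in[0,\infty]$. If $\beta=0$, Theorem 2 shows that the error tends to $\mathbb E|G|$. If $\beta>0$, Theorem 3 shows that it tends to $(1-\Sigma_w(\beta))\,\mathbb E|G|$. The limit is zero exactly when $\beta\ge w/2$. ∎

## F. Proof of Proposition 5

Consider one update with $w=0$, so that $\bar e=e$. Put $D_k=\mathbb E|Y-e_k|=e_k/(1-2\tau_k)$, which is nonincreasing in $k$. Then $S_Y(e_k)=\tau_kD_k$. Let $\Delta=D_1/K=e_1/(K-1)=2s_1e_1$. We show that $\|S_{\eta_{n+1}}-S_Y\|_\infty\le\Delta$. By symmetry, it suffices to consider $y\ge0$.

For the lower bound, take $u=\mathbb P(Y>y)$. By (1) and (2), $V(u)\ge\min_{y'}(S_Y(y')+uy')=S_Y(y)+uy$. Lemma 1(a) gives $S_{\eta_{n+1}}(y)\ge S_Y(y)-\Delta$.

For the upper bound, Lemma 1(b) gives $S_{\eta_{n+1}}(e_k)\le S_Y(e_k)$. On $[e_{k+1},e_k]$, the excess of $S_{\eta_{n+1}}$ over $S_Y$ is therefore at most $\tau_{k+1}D_{k+1}-\tau_kD_k\le\Delta$. On $[0,e_J]$ it is at most $e_J=D_J/K\le\Delta$. Beyond $e_1$, $S_{\eta_{n+1}}$ vanishes.

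The Bellman step fixes $\mathcal N(0,1)$, and $S_Y(y)=\gamma\,\mathbb ES_{\eta_n}((y-\sigma G)/\gamma)$. Hence

$$\|S_{\eta_{n+1}}-g\|_\infty\le\gamma\,\|S_{\eta_n}-g\|_\infty+\frac{e_1^{(n)}}{K-1}.$$

The recursion in Appendix B gives $\limsup_ne_1^{(n)}\le\sigma zH\le\sqrt{2H}\,z$, and the stated bound follows. It tends to zero when $K\ge H^2$ and $H\to\infty$. Convergence in $W_1$ follows as in Appendix E.6. ∎

## G. Bounded rewards

Clip the reward of *continue* to $[-R,R]$, and give *stop* a reward with the law of the resulting return of *continue*. All rewards are now bounded, and the two actions still have identical return laws.

Fix $H$, $K$ and $\eta_0$. The bound $e_1^{(n+1)}\le\gamma e_1^{(n)}+\sigma z$ holds for every $R$, so the iterates are uniformly bounded. As $R\to\infty$, both rewards converge in $W_1$ to their Gaussian versions. Define $L$, $U$ and limit pairs by letting $n$ and $R$ tend to infinity jointly. By continuity, they satisfy (3), (10), monotonicity and $\sigma x_k\le L_k\le e_k\le U_k$.

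Appendices C–E use only these properties of the iterates. Theorems 2 and 3 and Corollary 4 therefore hold for this bounded family, with the upper and lower limits in $n$ replaced by joint upper and lower limits in $n$ and $R$. The clipping level needed may depend on $H$ and $K$.
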